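\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}
\title{A Sharp Smoothness Threshold for Square-Root Fluctuations in On-line Two Timescale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slow iterate of a two timescale stochastic approximation algorithm is meant to follow a reduced ordinary differential equation. We ask how closely \emph{any} algorithm can make it do so when all measurements are taken at the current iterates. We assume exponentially stable fast dynamics, a fast iterate started near its equilibrium, a bounded slow drift, and martingale noise with bounded conditional fourth moments. For drifts of H\"older smoothness $s\in[1,2]$, a unit time horizon and a constant slow step size $b$, the best worst-case uniform error is of order $b^{\min\{s^2/(2s+1),\,1/2\}}$, up to a logarithmic factor. Fluctuations of the usual order $\sqrt b$ are attainable if and only if $s\geq(1+\sqrt3)/2$. Strictly above this value, our scheme obeys a functional central limit theorem if the noise covariance is continuous. Below it, every sequence of schemes fails on some fixed example with scalar iterates.
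\end{abstract}

\section{Introduction}\label{sec:intro}
The algorithm of \cite{RM} moves an iterate by a small multiple $b$ of a noisy measurement of a vector field. Over $1/b$ steps the iterate stays near a trajectory of the corresponding o.d.e.\ (ordinary differential equation). The deviation has order $\sqrt b$, and a functional central limit theorem (FCLT) describes its law; see \cite{Borkar22}.

The two timescale algorithm of \cite{Borkar97} couples two such iterations,
\begin{align}
x_{k+1}=x_k+a\left(h(x_k,y_k)+M^h_{k+1}\right),\qquad
y_{k+1}=y_k+b\left(g(x_k,y_k)+M^g_{k+1}\right),\label{eq:classical}
\end{align}
with $b\ll a$. The fast iterate $x_k$ tracks the root $\lambda(y_k)$ of $h(\cdot,y_k)$, and the slow iterate follows $\dot y=g(\lambda(y),y)$. \cite{FB} study the deviations of $y_k$ from a trajectory of this o.d.e., without assuming that the trajectory comes to rest. They take decreasing step sizes with $b=o(a^{3/2})$ and normalize the deviations by $\sqrt a$. This scale is larger than $b^{1/3}$, and so is far from the single timescale order $\sqrt b$.

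We determine how far the scale can be reduced when the step size $a$ and both update rules may be chosen freely. We keep one feature of \eqref{eq:classical}: each measurement is made at the current iterates. The answer depends on the H\"older smoothness $s\in[1,2]$ of $(h,g)$. Under the stability, noise and initialization assumptions of Section~\ref{sec:assumptions}, the best worst-case error over a unit time interval is, up to a logarithmic factor,
\[
b^{s^2/(2s+1)}+b^{1/2}.
\]
For Lipschitz drifts this is $b^{1/3}$, and \eqref{eq:classical} attains it at $b=a^{3/2}$, the boundary of the range considered by Faizal and Borkar. For $1<s<2$, no choice of $a\in[b,1]$ makes \eqref{eq:classical} optimal. The two terms have the same order when $2s^2=2s+1$, that is, at
\[
s^*=\frac{1+\sqrt3}{2}=1.366\ldots
\]
Below $s^*$, no correction of the bias can guarantee fluctuations of order $\sqrt b$, even if $g$ is known.

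The lower bound rests on the observation that an accurate slow iterate has to keep moving. It therefore collects only a limited number of measurements near each value of $y$, and this turns an adaptive control problem into the estimation of a nonsmooth functional. Most of the work is in the matching upper bound. There both drifts are unknown and nonlinear, and their Jacobians vary too quickly to be treated as locally constant. We remove the resulting bias by probing the fast variable at many amplitudes, using larger amplitudes for finer resolutions in time.

\subsection{Prior work}
Central limit theorems at an equilibrium, with the slow iterate normalized by its own step size, are due to \cite{KT} for linear drifts, to \cite{MP} for nonlinear drifts, and to \cite{HDE} for Markov noise. \cite{HLLZ} prove the corresponding FCLT, again at an equilibrium. They also report an error in the identification of the slow limit in \cite{FB}. We take the question from the latter paper but use none of its theorems.

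The closest lower bounds concern the iteration \eqref{eq:classical} itself. \cite{HLZ} show that a nonlinearity in $g$ can slow it down. \cite{SA} find the exact effect of a remainder of order $s$ in a normal form at an equilibrium. They stress that their obstruction is not information-theoretic, and remove it when the remainder can be observed. For general recursions they note that more structure would be needed. At an equilibrium, and under strong monotonicity, Lipschitz drifts already allow a modified iteration to reach mean square error $O(1/k)$ \citep{Doan}. Our results show that along a moving trajectory there is an information-theoretic obstruction, and they locate it.

Optimal tracking of a moving target is studied by \cite{KL} and, recently, by \cite{Kho}. In our setting this corresponds to the error of the fast iterate, whose natural order is $b^{s/(2s+1)}$. For $s>1$ the slow iterate can be much more accurate than that.

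Several of our tools come from nonparametric statistics. Priors with matching moments were used for $L_r$ norms by \cite{LNS}, and developed by \cite{CL} and \cite{HJM}. Up to logarithms, $b^{s^2/(2s+1)}$ is the $s$th power of the known rate for the $L_s$ norm of an $s$-smooth signal. Smoothness thresholds for estimating a known functional at the parametric rate go back to \cite{INK}. In these works the observations are not chosen adaptively. Our scheme uses the random perturbations of \cite{Spall}, a second order correction in the spirit of \cite{BR} and \cite{RLTV}, and a geometric allocation of samples to levels as in \cite{Giles}. What we add is the reduction for adaptive on-line schemes, and a scheme that attains the bound in closed loop without knowing $h$ or $g$.

\subsection{Problem description}\label{sec:problem}
Let $h:\R^{d_1}\times\R^{d_2}\to\R^{d_1}$ and $g:\R^{d_1}\times\R^{d_2}\to\R^{d_2}$, and write $F=(h,g)$. Let $y(\cdot)$ solve the reduced o.d.e.
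\begin{align}
\dot y(t)=f(y(t)),\quad y(0)=y_0,\qquad\text{where } f(y):=g(\lambda(y),y).\label{eq:ode}
\end{align}
An \emph{on-line scheme} is given a starting point $(x_0,y_0)$. At step $k\geq0$ it receives the measurement
\begin{align}
Z_k=(H_k,G_k)=F(x_k,y_k)+M_{k+1},\qquad M_{k+1}=(M^h_{k+1},M^g_{k+1}).\label{eq:measurement}
\end{align}
It then draws a random seed $\omega_{k+1}$, independently of the past, and chooses $(x_{k+1},y_{k+1})$ as a measurable function of the starting point and of all measurements and seeds so far. Memory and computation are unrestricted. Thus momentum, averaging, additional timescales and arbitrary probing in $x$ are all allowed.

Given a number of steps $N$, put $b=1/N$. The error of the scheme is
\[
\cE_N:=\max_{0\leq k\leq N}\|y_k-y(kb)\|.
\]
This is the constant step size version of the deviation over one window of the slow timescale. An FCLT with normalization $\sqrt b$ requires $\cE_N/\sqrt b$ to be bounded in probability. Decreasing step sizes are considered in Section~\ref{sec:decreasing}.

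\subsection{Technical assumptions}\label{sec:assumptions}
Fix $s\in[1,2]$ and a constant $L$. We take $L$ larger than an absolute constant, so that the examples below are admissible.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $F$ is $L$-Lipschitz and $\|g\|\leq L$. If $s>1$, then $F$ is differentiable and
\[
\|\nabla F(z)-\nabla F(z')\|\leq L\|z-z'\|^{s-1}\quad\text{for all } z,z'.
\]
\item\label{A2} For each $y$, the o.d.e.\ $\dot x=h(x,y)$ has an equilibrium $\lambda(y)$, and all its solutions satisfy $\|x(t)-\lambda(y)\|\leq Le^{-t/L}\|x(0)-\lambda(y)\|$. The map $\lambda$ is $L$-Lipschitz.
\item\label{A3} With $\cF_k:=\sigma(M_i,\omega_i;\,i\leq k)$, we have $E[M_{k+1}|\cF_k]=0$ and $E[\|M_{k+1}\|^4|\cF_k]\leq L^4$.
\item\label{A4} The starting point is deterministic and $\|x_0-\lambda(y_0)\|\leq Lb^{1/3}$.
\end{enumerate}
\begin{remark}
\cite{FB} take $s=2$ and also allow Markov noise. Our lower bounds already hold without Markov noise, and our upper bounds do not cover it. Assumption \ref{A4} says that the initial transient of the fast iterate is over: $b^{1/3}$ is the size $\sqrt a$ of its fluctuations when $b=a^{3/2}$.
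\end{remark}

\subsection{Notation}
We write
\[
\gamma=s-1,\qquad \rho=\frac{s^2}{2s+1},
\]
so that $\rho<1/2$ exactly when $s<s^*$. The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $s,L,d_1,d_2$. The same holds for the constants in $O(\cdot)$ and $\asymp$, and for the meaning of `large $N$'.

The lower bounds use the following instances, with $d_1=d_2=1$:
\begin{align}
h(x,y)=\lambda(y)-x,\qquad g(x,y)=\frac1{1+|x|^s},\qquad x_0=y_0=0,\qquad M_k\ \text{i.i.d.}\ \mathcal N(0,I_2).\label{eq:hard}
\end{align}
Only $\lambda$ is unknown. We write $P_\lambda$ for the law of a scheme run on \eqref{eq:hard}. These instances embed in higher dimensions by adding coordinates with $h=-x$, $g=0$ and no noise.

\subsection{Main results}
For comparison, we first record what limits the classical iteration. The proof is in Appendix~\ref{app:classical}.
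\begin{proposition}\label{prop:classical}
Let $1\leq s\leq2$, $N\geq2$ and $a\in[b,1]$. There is an instance satisfying \ref{A1}--\ref{A4} on which \eqref{eq:classical} has $P(\cE_N\geq c\,b^{s/(s+2)})\geq c$.
\end{proposition}
Our lower bound applies to all on-line schemes.
\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\roman*)]
\item Let $1\leq s<s^*$. There is a probability measure $\pi$ on $1$-periodic functions $\lambda$, for each of which \eqref{eq:hard} satisfies \ref{A1}--\ref{A4}, such that for every $N\geq2$ and every on-line scheme,
\begin{align}
\int P_\lambda\left(\cE_N\leq \frac{b^{\rho}}{(\log N)^{6}}\right)\pi(d\lambda)\leq\frac K{(\log N)^2}.\label{eq:lower}
\end{align}
Consequently, for every sequence of schemes and $\pi$-almost every $\lambda$, the probability in \eqref{eq:lower} tends to zero as $N\to\infty$ through the powers of $2$.
\item Let $1\leq s\leq2$. For every $N$ and every on-line scheme, some instance satisfying \ref{A1}--\ref{A4} has $P(\cE_N\geq\sqrt b/2)\geq1/4$.
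\end{enumerate}
\end{theorem}
These exponents are attained in every dimension.
\begin{theorem}\label{thm:upper}
Let $1\leq s\leq2$. There are on-line schemes, depending only on $N,s,d_1,d_2$, such that under \ref{A1}--\ref{A4},
\[
P\left(\cE_N>t\,b^{\min\{\rho,1/2\}}\right)\leq\frac Kt+o(1)\qquad(N\to\infty).
\]
The $o(1)$ term is uniform in $t>0$ and in the instance.
\end{theorem}
\begin{corollary}
Let $1\leq s\leq 2$. A sequence of on-line schemes for which $\cE_N/\sqrt b$ is bounded in probability on every fixed instance satisfying \ref{A1}--\ref{A4} exists if and only if $s\geq(1+\sqrt3)/2$.
\end{corollary}
The corollary is immediate from the two theorems, because $\pi$ does not depend on $N$. For $s>s^*$, Section~\ref{sec:fclt} strengthens boundedness to an FCLT.

For $s<s^*$ our bounds differ by the factor $(\log N)^6$, and we do not determine the correct power of the logarithm. The lower bound uses \eqref{eq:measurement} in an essential way. It makes no claim about algorithms that can query a simulator at values of $y$ far from the current slow iterate.

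\section{Proofs}
We prove Theorems~\ref{thm:lower} and~\ref{thm:upper} here, except for the easy case $s=1$ of the latter, which is in Appendix~\ref{app:lipschitz}.

\subsection{Preliminaries}
\subsubsection{The prior}\label{sec:prior}
Let $1\leq s<s^*$. Let $I_i=[\alpha_i,\alpha_{i+1})$, $i\geq1$, be consecutive intervals with $\alpha_1=0$ and $|I_i|=1/(8i^2)$. They lie in $[0,1/4]$. Put
\[
\epsilon_i=2^{-i/(2s+1)},\qquad m_i=\lfloor|I_i|/\epsilon_i\rfloor,
\]
and choose disjoint intervals $I_{ij}\subset I_i$, $1\leq j\leq m_i$, of length $\epsilon_i$. We call them the cells of level $i$. Fix a smooth $\psi:\R\to[0,1]$ that is supported in $(0,1)$ and not identically zero. For $\theta_{ij}\in[-1,1]$, define
\[
\lambda(y)=c_0\,\epsilon_i^s\,\theta_{ij}\,\psi\left(\frac{y-\inf I_{ij}}{\epsilon_i}\right),\qquad y\in I_{ij}.
\]
Set $\lambda=0$ on the rest of $[0,1)$ and extend it periodically.

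The bumps have disjoint supports. The derivative of a bump of level $i$ has supremum norm at most $Kc_0\epsilon_i^\gamma$ and $\gamma$-H\"older seminorm at most $Kc_0$. Hence, for a small $c_0\in(0,1)$, the function $\lambda$ is bounded by $1$ and is $1$-Lipschitz. If $s>1$, it has a derivative with $\gamma$-H\"older seminorm at most $1$. Since $\lambda(0)=0$, the instance \eqref{eq:hard} satisfies \ref{A1}--\ref{A4}.

The o.d.e.\ \eqref{eq:ode} now reads $\dot y=1/(1+|\lambda(y)|^s)$, so its speed lies in $[1/2,1]$. The time it takes to cross $I_i$, or any integer translate of $I_i$, is
\begin{align}
\tau_i=\int_{I_i}\left(1+|\lambda(y)|^s\right)dy=|I_i|+c_1\,\epsilon_i\,2^{-i\rho}\sum_{j=1}^{m_i}|\theta_{ij}|^s,\qquad c_1=c_0^s\int\psi^s\leq 1.\label{eq:tau}
\end{align}

We use the following theorem of \cite{Bernstein}: if $s>0$ is not an even integer, the uniform distance on $[-1,1]$ from $|x|^s$ to the polynomials of degree at most $i$ is at least $c\,i^{-s}$ for all $i\geq1$. By the Hahn--Banach and Riesz theorems there is then a signed measure $\sigma_i$ on $[-1,1]$, of total variation $2$, with
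\begin{align}
\int\theta^r\,\sigma_i(d\theta)=0\quad(0\leq r\leq i),\qquad\int|\theta|^s\,\sigma_i(d\theta)\geq c\,i^{-s}.\label{eq:moments}
\end{align}
Its positive and negative parts $\sigma_i^\pm$ are probability measures. Let $q_1,q_2,\ldots$ be independent and uniform on $[0,1]$. Given these, let the $\theta_{ij}$ be independent with laws $q_i\sigma_i^++(1-q_i)\sigma_i^-$. The prior $\pi$ is the resulting law of $\lambda$.

\subsubsection{The scheme}\label{sec:scheme}
Let $s>1$ and define
\[
J(y)=\begin{pmatrix}A(y)\\B(y)\end{pmatrix}:=\nabla_xF(\lambda(y),y),\qquad \Gamma(y):=\begin{pmatrix}-B(y)A(y)^{-1}&I\end{pmatrix}.
\]
Note that $\Gamma J=0$. Differentiating the fast flow at its equilibrium, we get $\|e^{tA(y)}\|\leq Le^{-t/L}$ from \ref{A2}, and hence $\|A(y)^{-1}\|\leq L^2$. By the implicit function theorem, $\nabla\lambda$, $\nabla f$, $J$, $A^{-1}$ and $\Gamma$ are bounded and $\gamma$-H\"older, with constants $K$.

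If \ref{A1} holds for some $s>7/5$, it holds for $s=7/5$ with $2L$ in place of $L$. As $7/5>s^*$, \emph{we assume $1<s\leq7/5$ in the construction and analysis of the scheme}. We also take $N$ large.

Let $n$ be the power of $2$ with $N^{2s/(2s+1)}\leq n<2N^{2s/(2s+1)}$, and put $\epsilon=nb$ and $\delta=n^{-1/2}$. Then $\epsilon\geq b^{1/3}$ and
\begin{align}
\delta\asymp\epsilon^s,\quad \epsilon\delta^2=b,\quad\delta^s\asymp b^\rho,\quad
\epsilon\leq K\delta^{2/3},\quad\sqrt\delta\leq K\epsilon^\gamma,\quad\epsilon^2\leq K\delta^s,\quad\delta^\gamma\epsilon\leq K\delta.\label{eq:scales}
\end{align}
The steps are grouped into blocks $\cB_j=\{jn,\ldots,jn+n-1\}$, $0\leq j\leq m:=\lfloor N/n\rfloor$. For the analysis we let the scheme complete the last block, with $M_k=0$ for $k>N$. We write $\av{\cdot}_j$ for the average over $k\in\cB_j$.

\paragraph{Probes.} The scheme has a parameter $p\in[1/\log N,1/2]$. Let $l_{\max}$ be the largest integer with $2^{l_{\max}}\leq p/\sqrt\delta$. At each step $k\geq n$, the seed consists of a uniform direction $\xi_k\in\{-1,1\}^{d_1}$ and an independent label $\iota_k\in\{\circ,*,0,1,\ldots,l_{\max}\}$. Label $l$ has probability $p_l$ and amplitude $r_l$, where
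\[
(p_\circ,r_\circ)=(1-p,\,0),\qquad(p_*,r_*)=(p/2,\,\sqrt\delta),\qquad(p_l,r_l)=\left(c_2\,p\,2^{-l/2},\ 2^l\delta/p\right)\quad(0\leq l\leq l_{\max}).
\]
Here $c_2\in[1/8,1/2]$ makes the probabilities sum to one. All amplitudes are at most $\sqrt\delta$.

\paragraph{Within a block.} In block $0$ we set $x_k=\hat x_k=x_0$, $y_{k+1}=y_k+bG_k$ and $W_k=Z_k$. We also set $\hat\lambda_{-1}=\hat\lambda_0=x_0$. In block $j\geq1$, for $k=jn+i$ with $0\leq i<n$, we set
\begin{align}
y_k=y_{jn}+ib\,\bar G_{j-1},\qquad
\hat x_k=\hat\lambda_{j-1}+\frac{2i+n+1}{2n}\left(\hat\lambda_{j-1}-\hat\lambda_{j-2}\right),\qquad
x_k=\hat x_k+r_{\iota_k}\xi_k,\label{eq:within}
\end{align}
and record
\[
W_k=(W_k^h,W_k^g)=\frac{\ind\{\iota_k=\circ\}}{1-p}Z_k,\qquad D_k^l=\frac{\ind\{\iota_k=l\}}{p_lr_l}Z_k\xi_k^{\intercal}\quad(l\neq\circ).
\]

\paragraph{At the end of a block.} We compute $(\bar H_j,\bar G_j)=\av{W_k}_j$ and, if $j\geq1$,
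\[
\begin{pmatrix}\hat A_j\\\hat B_j\end{pmatrix}=\av{D_k^*}_j,\qquad P_j=\hat A_j^{-1},\qquad\hat\Gamma_j=\begin{pmatrix}-\hat B_jP_j&I\end{pmatrix},\qquad\hat\lambda_j=\av{\hat x_k}_j-P_j\bar H_j,
\]
with $P_j=0$ if $\hat A_j$ is singular. The slow iterate is then reset to
\[
y_{(j+1)n}=y_{jn}+\epsilon\hat f_j.
\]
For $j\leq4$ we take $\hat f_j=\bar G_j$. For $j\geq5$ we take
\begin{align}
\hat f_j=\hat\Gamma_{j-1}\av{W_k}_j-U_j,\qquad U_j=\sum_{l=0}^{l_{\max}}\av{\hat\Gamma_{j-1}D_k^l\,P_{j-1}(\Delta_lW^h)_k}_j.\label{eq:fhat}
\end{align}
Here $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$, where $\Pi_l$ replaces a sequence indexed by $\cB_j$ by its averages over $2^l$ consecutive sub-blocks of equal length. Thus $\Delta_l$ is an $n\times n$ orthogonal projection of rank at most $2^l$. Its diagonal entries are at most $2^l/n$, and its absolute row sums are at most $2$.

\subsection{Broad overview of the proofs}
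In a time interval of length $\epsilon$, the root $\lambda(y(t))$ departs from a straight line by about $\epsilon^s$, while the measurements locate it to within $\sqrt{b/\epsilon}$. These balance at the value $\delta$ above. An uncertainty $\delta$ in $x$ leaves a Taylor remainder $\delta^s\asymp b^\rho$ in $g$. Section~\ref{sec:lower} shows that, up to logarithms, this remainder cannot be averaged out.

For the upper bound, we must remove the part of the error that is linear in $x-\lambda(y)$. Multiplying the measurement by $\Gamma(y)$ would do so, since $\Gamma J=0$. But $\Gamma$ is unknown and can vary by $\epsilon^\gamma$ within a block. Using one matrix per block therefore only bounds the bias by $\epsilon^\gamma\delta$, which is much larger than $\delta^s$. The term $U_j$ estimates this bias, one resolution at a time. The signal at resolution $l$ has size $2^{-l}\delta$, so it tolerates a probe of amplitude $2^l\delta$, and these growing amplitudes make the variances summable. Section~\ref{sec:fast} controls the fast iterate, Section~\ref{sec:slow} analyzes one slow update, and Section~\ref{sec:upper} sums over the blocks.

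\subsection{The lower bound}\label{sec:lower}
Here $P$ denotes the joint law of $\lambda\sim\pi$ and the run of a scheme on \eqref{eq:hard}.
\begin{lemma}\label{lem:crossing}
Let $\kappa\geq1$, $i\geq1$ and $\eta=\kappa\,2^{-i\rho}i^{-6}$. Run any on-line scheme for a fixed finite number of steps, and let $\hat\tau$ be any function of its iterates. Let $\mathcal C$ be the event that, for each $j$, at most $\bar n:=\lceil\kappa\epsilon_i2^i\rceil$ measurements are made with $y_k\in I_{ij}+\Z$. Then
\[
P\left(\mathcal C\cap\{|\hat\tau-\tau_i|\leq\eta\}\right)\leq Ki^{-2},
\]
where $K$ depends only on $s$ and $\kappa$.
\end{lemma}
\begin{proof}
We may assume that $i$ is large. Consider an observer who knows all $\theta_{i'j}$ with $i'\neq i$, and who sees variables $X_{jr}$, $j\leq m_i$, $r\leq\bar n$. Given $\lambda$, these are independent with laws $\mathcal N(c_0\epsilon_i^s\theta_{ij},1)$.

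The observer can simulate the scheme. The law of $G_k$ is known, and so is that of $H_k$ unless $y_k\in I_{ij}+\Z$ for some $j$. At the $r$th visit to this set, let $\psi_k\in[0,1]$ be the value of the rescaled bump $\psi$ at $y_k$, and return
\[
H_k=\psi_kX_{jr}+\sqrt{1-\psi_k^2}\;X'_k-x_k,
\]
with a fresh standard normal $X'_k$. Each $X_{jr}$ is used at most once. So, given $\lambda$ and the simulated past, $H_k$ has the correct law $\mathcal N(h(x_k,y_k),1)$. If some visit has $r>\bar n$, the observer stops and outputs $\tilde\tau=\infty$. Otherwise the output is $\tilde\tau=\hat\tau$. The probability to be bounded equals $P(|\tilde\tau-\tau_i|\leq\eta)$.

Let $\Lambda_q$ be the density of $(X_{jr})_{r\leq\bar n}$ given $q_i=q$, relative to the standard Gaussian measure $\mu$ on $\R^{\bar n}$. Put $v=c_0^2\epsilon_i^{2s}\bar n$, so that $v\leq\kappa+1$. By the Gaussian moment generating function and \eqref{eq:moments},
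\[
\int(\Lambda_q-\Lambda_0)^2d\mu=q^2\iint e^{v\theta\theta'}\sigma_i(d\theta)\sigma_i(d\theta')\leq4\sum_{r>i}\frac{v^r}{r!}\leq4e^{16v}\,16^{-i}.
\]
Given $q_i$, the $m_i\leq2^i$ cells are independent of each other and of everything else that the observer uses, and the law of the latter does not depend on $q_i$. Hence the law of $\tilde\tau$ given $q_i=q$ is within $K2^{-i}$, in total variation, of a law that does not depend on $q$.

By \eqref{eq:tau} and \eqref{eq:moments}, $E[\tau_i|q_i]=\tau^0_i+\ell_iq_i$, with constants $\tau_i^0$ and $\ell_i$ satisfying
\[
\ell_i\geq c\,m_i\epsilon_i2^{-i\rho}i^{-s}\geq c\,2^{-i\rho}i^{-4}.
\]
The conditional variance of $\tau_i$ is at most $\epsilon_i2^{-2i\rho}$. Since $q_i$ is uniform, Chebyshev's inequality and the total variation bound give
\[
P(|\tilde\tau-\tau_i|\leq\eta)\leq P\left(|\tilde\tau-\tau_i^0-\ell_iq_i|\leq2\eta\right)+\epsilon_ii^{12}\leq\frac{4\eta}{\ell_i}+K2^{-i}+\epsilon_ii^{12}\leq Ki^{-2}.\qedhere
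\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $i=\lceil\log_2N\rceil$ and $\eta_N=b^\rho(\log N)^{-6}$. Then $\eta_N\leq K2^{-i\rho}i^{-6}$. We may take $N$ large, so that $b\leq\eta_N\leq\epsilon_i$. Suppose that $\cE_N\leq\eta_N$.

If $y_k\in I_{ij}+\Z$, then $y(kb)\in[0,1]$ is within $\epsilon_i$ of this set. It thus lies in one of at most two intervals of length $3\epsilon_i$. The speed is at least $1/2$, so there are at most $2(6\epsilon_iN+1)$ such indices $k$.

The solution $y(\cdot)$ reaches each of $\alpha_i$ and $\alpha_{i+1}$ by time $1/2$. If $k$ is the first index at which $y_k$ is at or above one of these levels, then $kb$ is within $2\eta_N+b$ of the time at which $y(\cdot)$ reaches it. The difference $\hat\tau$ of the two values of $kb$ therefore satisfies $|\hat\tau-\tau_i|\leq6\eta_N$. (Set $\hat\tau=0$ on runs where these indices do not exist.)

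So $\{\cE_N\leq\eta_N\}$ is contained in the event of Lemma~\ref{lem:crossing} for a constant $\kappa$, which proves \eqref{eq:lower}. Its right side is summable over $N=2^i$. Hence the integrands are summable for $\pi$-almost every $\lambda$.

(ii) Take $h=-x$, $x_0=y_0=0$, standard Gaussian noise, and $g\equiv\pm\sqrt b/2$. By the chain rule, the two laws of the run have Kullback--Leibler divergence at most $Nb/2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The events $\{|y_N\mp\sqrt b/2|<\sqrt b/2\}$ are disjoint, so one of them fails with probability at least $1/4$ under its own law.
\end{proof}

\subsection{Stability on the fast timescale}\label{sec:fast}
We return to the scheme of Section~\ref{sec:scheme}. Let $\cF_k^-=\sigma(\cF_{k-1},M_k)$ be the information just before the $k$th seed is drawn, with $\cF_0^-$ trivial. Write $E_j=E[\,\cdot\,|\cF_{jn}^-]$. Define
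\[
\zeta_k=\hat x_k-\lambda(y_k),\qquad e_j=\delta+\max_{k\in\cB_j}\|\zeta_k\|.
\]
We have $E[W_k|\cF_k^-]=F(\hat x_k,y_k)$. For $k\in\cB_j$ with $j\geq1$, and $\xi$ uniform on $\{-1,1\}^{d_1}$, Taylor's formula gives
\begin{align}
\bar D_k^l:=E[D_k^l|\cF_k^-]=\frac1{r_l}E_\xi\left[F(\hat x_k+r_l\xi,y_k)\xi^\intercal\right]=J(y_k)+O\left(r_l^\gamma+e_j^\gamma\right).\label{eq:Dbar}
\end{align}
For $j\geq1$, the quantities $\hat x_k,y_k,\bar D_k^l$ ($k\in\cB_j$) and $e_j$ are all $\cF_{jn}^-$-measurable. The centred variables
\[
\tilde W_k=W_k-F(\hat x_k,y_k),\qquad\tilde D_k^l=D_k^l-\bar D_k^l
\]
are martingale differences for $\{\cF_k^-\}$. Let
\[
\nu_j=\frac1n\max_{1\leq i\leq n}\Big\|\sum_{k=jn}^{jn+i-1}\tilde W_k\Big\|.
\]
Call block $j$ \emph{regular} if
\begin{align}
\nu_j\leq\delta^{2/3},\qquad\|\hat f_j-\bar G_j\|\leq\epsilon^\gamma,\qquad\text{and, if } j\geq1,\quad\big\|\langle\tilde D_k^*\rangle_j\big\|\leq\delta^{\gamma/2}.\label{eq:regular}
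\end{align}
Let $\Omega_j\in\cF_{jn}^-$ be the event that blocks $0,\ldots,j-1$ are regular.

\begin{lemma}\label{lem:fast}
Let $N$ be large and $1\leq j\leq m$. On $\Omega_j$ we have $e_i\leq\sqrt\delta$ for all $i\leq j$. Moreover, for $k\in\cB_{j-1}\cup\cB_j$,
\begin{align}
\|\bar G_{j-1}-f(y_k)\|&\leq K(\epsilon+e_{j-1}+\nu_{j-1}),\label{eq:velocity}\\
\|P_{j-1}-A(y_k)^{-1}\|+\|\hat\Gamma_{j-1}-\Gamma(y_k)\|&\leq K\delta^{\gamma/2}\qquad(j\geq2).\label{eq:pilot}
\end{align}
Finally, $e_0,e_1\leq K\epsilon$ on $\Omega_1$, $e_2\leq K(\epsilon+\nu_1)$ on $\Omega_2$, and on $\Omega_j$,
\begin{align}
e_j\leq K\delta+K\sum_{i=j-2}^{j-1}\left(\delta^{\gamma/2}e_i+\nu_i\right)\qquad(j\geq3).\label{eq:recursion}
\end{align}
\end{lemma}
\begin{proof}
Since $\bar G_i=\av{g(\hat x_k,y_k)}_i+O(\nu_i)$, a regular block has $\|\bar G_i\|,\|\hat f_i\|\leq K$. In block $0$, $\|y_k-y_0\|\leq\epsilon(L+\nu_0)$. So on $\Omega_j$, the slow iterates in any two consecutive blocks among $0,\ldots,j$ are within $K\epsilon$ of each other. This gives \eqref{eq:velocity}. As $\hat x_k=x_0$ in blocks $0$ and $1$, it also gives $e_0,e_1\leq K\epsilon\leq\sqrt\delta$, by \ref{A4} and \eqref{eq:scales}.

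Now let $j\geq2$, and suppose that the lemma has been proved for smaller indices. The constants below use only the bounds $e_i\leq\sqrt\delta$, $i<j$, and so do not depend on $j$. By \eqref{eq:Dbar} and \eqref{eq:regular}, for $k\in\cB_{j-1}\cup\cB_j$,
\[
\|\hat A_{j-1}-A(y_k)\|+\|\hat B_{j-1}-B(y_k)\|\leq K\left(\delta^{\gamma/2}+e_{j-1}^\gamma+\epsilon^\gamma\right)\leq K\delta^{\gamma/2}.
\]
Since $A^{-1}$ is bounded, \eqref{eq:pilot} follows for large $N$. Next, $h(\hat x_k,y_k)=A(y_k)\zeta_k+O(\|\zeta_k\|^s)$. Hence for $1\leq i<j$,
\begin{align}
\hat\lambda_i-\av{\lambda(y_k)}_i=\av{(I-P_iA(y_k))\zeta_k}_i+O(e_i^s+\nu_i)=O\left(\delta^{\gamma/2}e_i+\nu_i\right).\label{eq:newton}
\end{align}
With $\hat\lambda_0=x_0$ and \eqref{eq:within}, this gives $e_2\leq K(\epsilon+\nu_1)$.

Let $j\geq3$ and $k_0=(j-2)n$. For $k$ in blocks $j-2$, $j-1$ and $j$, the difference $y_k-y_{k_0}$ is a combination of $\bar G_{j-3},\bar G_{j-2},\bar G_{j-1},\hat f_{j-2},\hat f_{j-1}$ with nonnegative coefficients of sum $(k-k_0)b\leq3\epsilon$. By \eqref{eq:velocity}, \eqref{eq:regular} and \eqref{eq:scales}, each of these vectors is within $K\epsilon^\gamma$ of $f(y_{k_0})$. Therefore
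\[
\lambda(y_k)=\lambda(y_{k_0})+(k-k_0)\,b\,\nabla\lambda(y_{k_0})f(y_{k_0})+O(\epsilon^s).
\]
The formula for $\hat x_k$ in \eqref{eq:within} has bounded coefficients, and it recovers any affine function of $k$ exactly from its averages over the two preceding blocks. With \eqref{eq:newton}, this proves \eqref{eq:recursion}.

In all cases $e_j\leq K(\delta^{2/3}+\delta^{(1+\gamma)/2})\leq\sqrt\delta$ for large $N$. This completes the induction.
\end{proof}

On $\Omega_j$, $j\geq1$, the lemma shows that $F(x_k,y_k)$ and $F(\hat x_k,y_k)$ are bounded throughout block $j$. So for $k\in\cB_j$ and $0\leq l\leq l_{\max}$,
\begin{align}
E[\|\tilde W_k\|^4|\cF_k^-]\leq K,\qquad E[\|\tilde D_k^*\|^4|\cF_k^-]\leq\frac K{p^3\delta^2},\qquad E[\|\tilde D_k^l\|^2|\cF_k^-]\leq\frac K{p_lr_l^2}\leq\frac{Kp\,2^{-3l/2}}{\delta^2}.\label{eq:condmoments}
\end{align}
The first bound also holds in block $0$, where $\tilde W_k=M_{k+1}$. Burkholder's inequality now gives, on $\Omega_j$,
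\begin{align}
E_j\,\nu_j^4\leq K\delta^4\quad(j\geq0),\qquad E_j\big\|\langle\tilde D_k^*\rangle_j\big\|^4\leq K\delta^2p^{-3}\quad(j\geq1).\label{eq:burkholder}
\end{align}
Put $\bar e_j=(E[e_j^4\ind_{\Omega_j}])^{1/4}$ for $j\geq1$. Then $\bar e_1,\bar e_2\leq K\epsilon$, and \eqref{eq:recursion} yields $\bar e_j\leq K\delta+K\delta^{\gamma/2}(\bar e_{j-1}+\bar e_{j-2})$ for $j\geq3$. For large $N$ this gives $\bar e_j\leq K\epsilon$ for all $j$. Substituting back twice gives $\bar e_j\leq K(\delta+\delta^\gamma\epsilon)$ for $j\geq5$. By \eqref{eq:scales},
\begin{align}
\bar e_j\leq K\epsilon\quad(j\geq1),\qquad\bar e_j\leq K\delta\quad(j\geq5).\label{eq:emoments}
\end{align}

\subsection{Bias and variance on the slow timescale}\label{sec:slow}
\begin{lemma}\label{lem:slow}
Let $N$ be large and $5\leq j\leq m$. On $\Omega_j$,
\[
\hat f_j=\av{f(y_k)+\Gamma(y_k)M_{k+1}}_j+\beta_j+\chi_j,
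\]
where $\|\beta_j\|\leq Ke_j^s/p$, $E_j\chi_j=0$ and $E_j\|\chi_j\|^2\leq Kp\,e_j^2$. Also $E_j\|\hat f_j-\bar G_j\|^2\leq Ke_j^2$.
\end{lemma}
\begin{proof}
Write $\hat\Gamma=\hat\Gamma_{j-1}$, $\hat P=P_{j-1}$, $e=e_j$ and $\av\cdot=\av\cdot_j$. Recall that $\delta\leq e\leq\sqrt\delta$. Put
\[
\phi_k=h(\hat x_k,y_k),\qquad S_k=\hat\Gamma J(y_k).
\]
By \eqref{eq:pilot} and $\Gamma J=0$,
\begin{align}
\|S_k\|+\|I-\hat PA(y_k)\|\leq K\delta^{\gamma/2}.\label{eq:small}
\end{align}
Since $r_l\leq\min\{\sqrt\delta,2^le/p\}$, equation \eqref{eq:Dbar} then gives, for $0\leq l\leq l_{\max}$,
\begin{align}
\|\hat\Gamma\bar D_k^l-S_k\|\leq K2^{l\gamma}e^\gamma/p,\qquad\|\hat\Gamma\bar D_k^l\|\leq K\delta^{\gamma/2}.\label{eq:GD}
\end{align}

\emph{Step 1: the signal at each resolution.} The points $(\hat x_k,y_k)$, $k\in\cB_j$, are equally spaced on a segment of length at most $K(\epsilon+e)$. Parametrize it linearly by $[0,1]$, from the first point to the last, and let $\varphi$ be the restriction of $h$ to it. By \ref{A1}, the oscillation of $\varphi'$ is at most $K(\epsilon+e)^s\leq Ke$. Its integral is $\varphi(1)-\varphi(0)=O(e)$, because $\|\phi_k\|\leq Le$. Hence $\|\varphi'\|\leq Ke$. It follows that $\phi-\Pi_l\phi$ and $\Delta_l\phi$ are $O(2^{-l}e)$ at every $k$.

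Let $\Delta_l'$ be $\Delta_l$ with its diagonal set to zero. The removed entries are at most $2^l\delta^2\leq2^{-l}\delta$. Also $\sum_l\Delta_l=\Pi_{l_{\max}}$ and $2^{-l_{\max}}\leq2\sqrt\delta/p\leq2e^\gamma/p$. Thus
\begin{align}
\|(\Delta_l'\phi)_k\|\leq K2^{-l}e,\qquad\Big\|\phi_k-\sum_{l=0}^{l_{\max}}(\Delta_l'\phi)_k\Big\|\leq Ke^s/p.\label{eq:haar}
\end{align}

\emph{Step 2: the bias.} At any one step, at most one of $D_k^l$ and $W_k^h$ is nonzero. So $\Delta_l$ may be replaced by $\Delta_l'$ in \eqref{eq:fhat}. For $k\neq k'$, conditioning just before the later of the two steps gives $E_j[D_k^l\hat PW_{k'}^h]=\bar D_k^l\hat P\phi_{k'}$. By \eqref{eq:GD}, \eqref{eq:haar} and $\sum_l2^{l(\gamma-1)}\leq K$,
\begin{align}
E_jU_j=\sum_l\av{\hat\Gamma\bar D_k^l\hat P(\Delta_l'\phi)_k}=\av{S_k\hat P\phi_k}+O(e^s/p).\label{eq:EU}
\end{align}
The middle expression also shows that $\|E_jU_j\|\leq Ke$. Taylor's formula at $(\lambda(y_k),y_k)$, where $F=(0,f(y_k))$, gives
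\[
\hat\Gamma F(\hat x_k,y_k)-S_k\hat P\phi_k=f(y_k)+S_k\left(I-\hat PA(y_k)\right)\zeta_k+O(e^s)=f(y_k)+O(e^s).
\]
The last step uses \eqref{eq:small} and $\delta^\gamma e\leq e^s$. Together with \eqref{eq:EU}, this shows that $\beta_j:=E_j\hat f_j-\av{f(y_k)}$ is $O(e^s/p)$.

\emph{Step 3: the variance of $U_j$.} By the symmetry of $\Delta'_l$, we have $U_j-E_jU_j=\sum_l(T_1^l+T_2^l+T_3^l)$, where
\[
T_1^l=\av{\hat\Gamma\tilde D_k^l\hat P(\Delta_l'\phi)_k},\qquad
T_2^l=\av{(\Delta_l'\hat\Gamma\bar D^l)_k\hat P\tilde W_k^h},\qquad
T_3^l=\frac1n\sum_{k\neq k'}\Delta_l(k,k')\,\hat\Gamma\tilde D_k^l\hat P\tilde W_{k'}^h.
\]
The first two are averages of $n=\delta^{-2}$ martingale differences. By \eqref{eq:condmoments}, \eqref{eq:GD} and \eqref{eq:haar},
\[
E_j\|T_1^l\|^2\leq Kp\,2^{-7l/2}e^2,\qquad E_j\|T_2^l\|^2\leq K\delta^{2+\gamma}.
\]
Split $T_3^l$ into the parts $k>k'$ and $k<k'$. Each part is a sum of martingale differences indexed by the larger index, and the coefficients are sums of martingale differences indexed by the smaller one. Using orthogonality and \eqref{eq:condmoments} twice, and $\sum_{k,k'}\Delta_l(k,k')^2=\operatorname{rank}\Delta_l\leq2^l$, we obtain
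\[
E_j\|T_3^l\|^2\leq\frac K{n^2}\cdot\frac{p\,2^{-3l/2}}{\delta^2}\cdot2^l=Kp\,2^{-l/2}\delta^2.
\]
There are $O(\log N)$ levels, and $\delta^{\gamma/2}\log N\leq K\sqrt p$. Minkowski's inequality therefore gives
\[
E_j\|U_j-E_jU_j\|^2\leq Kp\,e^2.
\]

\emph{Step 4: the remaining terms.} With $\beta_j$ as above,
\[
\chi_j=\av{\hat\Gamma(\tilde W_k-M_{k+1})+(\hat\Gamma-\Gamma(y_k))M_{k+1}}-(U_j-E_jU_j).
\]
Since $x_k=\hat x_k$ when $\iota_k=\circ$,
\[
\tilde W_k-M_{k+1}=\left(\frac{\ind\{\iota_k=\circ\}}{1-p}-1\right)\left(F(\hat x_k,y_k)+M_{k+1}\right).
\]
This martingale difference has conditional second moment at most $Kp$. So does $(\hat\Gamma-\Gamma(y_k))M_{k+1}$, by \eqref{eq:pilot}. The average in $\chi_j$ thus has mean zero and second moment at most $Kp\delta^2$, which proves the claims on $\chi_j$. Finally, $\hat f_j-\bar G_j=-\hat B_{j-1}\hat P\bar H_j-U_j$, and both $\bar H_j$ and $U_j$ have conditional second moment at most $Ke^2$.
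\end{proof}

\subsection{The upper bound}\label{sec:upper}
Define $R_k$ by
\begin{align}
y_k=y_0+b\sum_{i<k}\left(f(y_i)+\Gamma(y_i)M_{i+1}\right)+R_k.\label{eq:representation}
\end{align}
Apart from $R_k$, this is a single timescale stochastic approximation for \eqref{eq:ode}.
\begin{lemma}\label{lem:remainder}
As $N\to\infty$, $P(\Omega_m)\to1$, uniformly in $p$ and in the instance. For large $N$,
\[
E\Big[\ind_{\Omega_m}\max_{k\leq N}\|R_k\|\Big]\leq K\left(b^\rho/p+\sqrt{pb}\right).
\]
\end{lemma}
\begin{proof}
We apply Markov's inequality to the three conditions in \eqref{eq:regular}, the second of which holds trivially for $j\leq4$. By \eqref{eq:burkholder}, Lemma~\ref{lem:slow} and \eqref{eq:emoments},
\[
P(\Omega_j\setminus\Omega_{j+1})\leq K\left(\delta^{4/3}+\delta^2\epsilon^{-2\gamma}+\delta^{2-2\gamma}p^{-3}\right)\leq K\left(\epsilon^2+\delta^{6/5}(\log N)^3\right).
\]
Since $m\leq1/\epsilon\leq K/\delta$, the sum over $j<m$ tends to zero.

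For $k\in\cB_j$, write $R_k=\sum_{i<j}(R_{(i+1)n}-R_{in})+(R_k-R_{jn})$. On $\Omega_m$, the terms with $i\geq5$ equal $\epsilon(\beta_i+\chi_i)\ind_{\Omega_i}$. By Lemma~\ref{lem:slow}, \eqref{eq:emoments} and Doob's inequality,
\[
E\sum_{5\leq i<m}\epsilon\|\beta_i\|\ind_{\Omega_i}\leq\frac{K\delta^s}p,\qquad
E\max_{j\leq m}\Big\|\sum_{5\leq i<j}\epsilon\chi_i\ind_{\Omega_i}\Big\|^2\leq Km\epsilon^2p\delta^2\leq Kpb.
\]
At most six terms remain. Define $\nu_i'$ in the same way as $\nu_i$, with $\Gamma(y_k)M_{k+1}$ in place of $\tilde W_k$, so that $E(\nu_i')^4\leq K\delta^4$. By \eqref{eq:velocity}, or directly from the update in block $0$, each remaining term is bounded on $\Omega_m$ by
\[
K\epsilon\Big(\epsilon+\max_{i<m}(e_i+\nu_i)+\max_{i\leq m}\nu_i'\Big).
\]
On $\Omega_m$, the variables $e_0,\ldots,e_4$ contribute $O(\epsilon)$ to the mean of the bracket. Each of the other $O(m)$ variables has fourth moment $O(\delta^4)$ there. So the expectation of the display on $\Omega_m$ is at most
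\[
K\epsilon\left(\epsilon+m^{1/4}\delta\right)\leq K\left(\epsilon^2+\epsilon^{1/4}\sqrt b\right)\leq K\left(\delta^s+\sqrt{pb}\right).
\]
Since $\delta^s\asymp b^\rho$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $s>1$]
Since $f$ is bounded and Lipschitz, $y(kb)=y_0+b\sum_{i<k}f(y(ib))+O(b)$. Subtract this from \eqref{eq:representation} and apply the discrete Gronwall inequality:
\begin{align}
\cE_N\leq K\Big(b+\max_{k\leq N}\|R_k\|+\max_{k\leq N}\Big\|b\sum_{i<k}\Gamma(y_i)M_{i+1}\Big\|\Big).\label{eq:gronwall}
\end{align}
The last maximum has mean $O(\sqrt b)$ by Doob's inequality. Taking $p=1/2$ in Lemma~\ref{lem:remainder}, we get $E[\ind_{\Omega_m}\cE_N]\leq K(b^\rho+\sqrt b)$. Markov's inequality and $P(\Omega_m)\to1$ complete the proof.
\end{proof}

\section{The case of decreasing step sizes}\label{sec:decreasing}
In \cite{FB} the algorithm runs forever, the step sizes decrease, and the o.d.e.\ is restarted at the beginning of each window. If the trajectory is periodic, a scheme could reuse what it has learned on earlier laps. We show that a lower bound of the same form holds in terms of the total number of measurements. The instances in Theorem~\ref{thm:lower}(i) are periodic in $y$, so $y$ may be read as an angle.

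Let $\{b(k)\}$ be positive and nonincreasing, with
\begin{align}
\sum_kb(k)^2<\infty,\qquad\sup_k\left(\frac1{b(k+1)}-\frac1{b(k)}\right)<\infty.\label{eq:steps}
\end{align}
In this section $n$ is a running index. Put $t(n)=\sum_{k<n}b(k)$ and $n^+=\min\{k:t(k)\geq t(n)+3\}$. Let $y^n(\cdot)$ solve $\dot y=f(y)$ with $y^n(t(n))=y_n$, and let
\[
\cE(n)=\max_{n\leq k\leq n^+}|y_k-y^n(t(k))|.
\]
\begin{theorem}\label{thm:decreasing}
Let $1\leq s<s^*$ and assume \eqref{eq:steps}. For every on-line scheme and $\pi$-almost every $\lambda$,
\[
P_\lambda\left(\cE(n)>n^{-\rho}(\log n)^{-6}\ \text{for infinitely many } n\right)=1.
\]
\end{theorem}
For example, if $b(n)=(n+1)^{-\sigma}$ with $2\rho<\sigma\leq1$, then $\cE(n)/\sqrt{b(n)}$ exceeds a fixed positive power of $n$ infinitely often. We do not claim a matching upper bound for decreasing step sizes.
\begin{proof}
Constants may now depend on $\{b(k)\}$. By \eqref{eq:steps}, $c/k\leq b(k)\leq Kk^{-1/2}$ for $k\geq1$, and $b(k)/b(k+1)\leq1+Kb(k)$. Hence $n^+\leq Kn$ and $b(n)\leq Kb(n^+)$. Put $\eta(n)=n^{-\rho}(\log n)^{-6}$. Fix any $n_0\geq3$ such that $b(n)\leq\eta(n)\leq1/10$ for all $n\geq n_0$. Let $\mathcal A$ be the event that $\cE(n)\leq\eta(n)$ for all $n\geq n_0$. By Fubini's theorem and a union over $n_0$, it suffices to show that $P(\mathcal A)=0$ under the joint law.

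Take $i$ large, and run the scheme up to step $(2^i)^+$. Define $n_{r+1}=n_r^+$. On $\mathcal A$, the times $t(k)$ with $n_r\leq k<n_{r+1}$ and $y_k\in I_{ij}+\Z$ lie in a bounded number of intervals of length at most $2(\epsilon_i+2\eta(n_r))$. This is because the speed of $y^{n_r}(\cdot)$ lies in $[1/2,1]$. Since $(n_{r+1}-n_r)b(n_r)\geq3$, the number of such $k$ is at most
\[
K\,\frac{\epsilon_i+\eta(n_r)}{b(n_r)}\leq K\sum_{n_r\leq k<n_{r+1}}\left(\epsilon_i+k^{-\rho}\right).
\]
The windows that meet the run all end before step $K2^i$. So each cell of level $i$ receives at most $n_0+K(\epsilon_i2^i+2^{i(1-\rho)})\leq K\epsilon_i2^i$ measurements.

Now take $n=2^i$. The solution $y^n(\cdot)$ has crossed $\lceil y_n\rceil+I_i$ by time $t(n)+5/2$. As in the proof of Theorem~\ref{thm:lower}, the first passages of $\{y_k\}_{k\geq n}$ over the endpoints of this interval give an estimate $\hat\tau$ with $|\hat\tau-\tau_i|\leq6\eta(2^i)$ on $\mathcal A$. Lemma~\ref{lem:crossing} gives $P(\mathcal A)\leq Ki^{-2}$, and we let $i\to\infty$.
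\end{proof}

\section{A functional central limit theorem}\label{sec:fclt}
We return to the constant step size $b=1/N$. Let $w^N(\cdot)$ be the linear interpolation on $[0,1]$ of
\[
w^N(kb)=\frac{y_k-y(kb)}{\sqrt b},\qquad 0\leq k\leq N.
\]
\begin{theorem}\label{thm:fclt}
Let $s^*<s\leq2$. Assume \ref{A1}--\ref{A4}, with $F$ and $y_0$ independent of $N$. Suppose that $E[M_{k+1}M_{k+1}^\intercal|\cF_k]=Q(x_k,y_k)$ for $k<N$, where $Q$ is a fixed continuous function. Run the scheme of Section~\ref{sec:scheme} with $p=1/\log N$. Then $w^N(\cdot)$ converges in law in $C([0,1];\R^{d_2})$ to the solution of
\[
w(t)=\int_0^t\nabla f(y(u))w(u)\,du+\int_0^t\Sigma(y(u))^{1/2}\,d\mathbb B(u),\qquad\Sigma(y)=\Gamma(y)Q(\lambda(y),y)\Gamma(y)^\intercal,
\]
where $\mathbb B$ is a standard Brownian motion.
\end{theorem}
The matrix $\Sigma$ has the same form as the noise covariance found at an equilibrium by \cite{KT} and \cite{HLLZ}.
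\begin{proof}
As before we may assume $s\leq7/5$. Since $\rho>1/2$ and $p=1/\log N$, Lemma~\ref{lem:remainder} gives $\max_k\|R_k\|/\sqrt b\to0$ in probability. By \eqref{eq:gronwall}, $\sup_t\|w^N(t)\|$ is bounded in probability. By Lemma~\ref{lem:fast}, $\max_k\|x_k-\lambda(y_k)\|\leq K\sqrt\delta$ on $\Omega_m$.

Let $X^N(\cdot)$ interpolate the martingale $\sqrt b\sum_{i<k}\Gamma(y_i)M_{i+1}$. The preceding bounds and the continuity of $\Gamma$ and $Q$ show that its predictable quadratic variation at time $t$ converges in probability to $\int_0^t\Sigma(y(u))du$. The fourth moments of its increments sum to $O(b)$. By the martingale FCLT \citep[Theorem~7.1.4]{EK}, these two facts imply that $X^N$ converges in law to $\int_0^\cdot\Sigma(y(u))^{1/2}d\mathbb B(u)$.

Since $\nabla f$ is H\"older, expanding $f(y_i)$ about $y(ib)$ in \eqref{eq:representation} gives
\[
\sup_{t\leq1}\Big\|w^N(t)-\int_0^t\nabla f(y(u))w^N(u)\,du-X^N(t)\Big\|\to0\quad\text{in probability}.
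\]
The solution of this linear integral equation depends continuously on its forcing term in the supremum norm. The theorem follows from the continuous mapping theorem.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:classical}}\label{app:classical}
We use two scalar instances with $x_0=y_0=0$. In both, $y(t)=t$. Note that $(1-a)^k\leq e^{-1/2}$ for $k\geq N/2$.

The first shows the familiar lag of a tracking algorithm. Take $h=y-x$, $g=1-\frac12\sin(y-x)$ and no noise. Then $u_k=y_k-x_k$ satisfies $u_{k+1}=(1-a)u_k+b(1-\frac12\sin u_k)$. By induction,
\[
\frac b{2a}\left(1-(1-a)^k\right)\leq u_k\leq kb\leq1.
\]
Hence $1-y_N=\frac b2\sum_{k<N}\sin u_k\geq c\,b/a$.

The second uses the mechanism of \cite{HLZ} and \cite{SA}. Take \eqref{eq:hard} with $\lambda=0$ and with $M^g$ replaced by $0$. Then $x_k$ is a centred Gaussian variable. Its variance is at most $a$, and is at least $ca$ for $k\geq N/2$. So
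\[
1-y_N=b\sum_{k<N}\frac{|x_k|^s}{1+|x_k|^s}
\]
has mean at least $ca^{s/2}$ and second moment at most $Ka^s$. By the Paley--Zygmund inequality, it exceeds $ca^{s/2}$ with probability at least $c$.

The proposition follows because $\max\{b/a,\,a^{s/2}\}\geq b^{s/(s+2)}$. \qed

\section{Proof of Theorem~\ref{thm:upper} for $s=1$}\label{app:lipschitz}
Use \eqref{eq:classical} with $a=b^{2/3}$. The argument is the standard contraction over windows of the fast timescale, used also by \cite{FB}. Write $\|\cdot\|_2$ for the $L^2$ norm and $\zeta_k=x_k-\lambda(y_k)$. Choose $T$ with $Le^{-T/L}\leq1/2$, and let $r=\lceil T/a\rceil$.

Let $x^k(\cdot)$ solve $\dot x=h(x,y_k)$ with $x^k(0)=x_k$. For $0\leq i\leq r$ we have $\|y_{k+i}-y_k\|_2\leq Kb/a$, and the noise accumulated by the fast iterate has $L^2$ norm at most $K\sqrt a$. By \ref{A1} and \ref{A2}, $\|\dot x^k\|\leq L^2\|\zeta_k\|$. The discrete Gronwall inequality therefore gives
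\[
\|x_{k+i}-x^k(ia)\|_2\leq K\left(\sqrt a+b/a+a\|\zeta_k\|_2\right).
\]
Using \ref{A2} again,
\[
\|\zeta_{k+i}\|_2\leq\left(Le^{-ia/L}+Ka\right)\|\zeta_k\|_2+Kb^{1/3}.
\]
For large $N$ the factor in parentheses is at most $3/4$ when $i=r$, and at most $K$ for all $i\leq r$. With \ref{A4}, this yields $\max_{k\leq N}\|\zeta_k\|_2\leq Kb^{1/3}$. Finally $\|g(x_k,y_k)-f(y_k)\|\leq L\|\zeta_k\|$. The inequalities of Gronwall and Doob, applied to the slow iteration, give $E[\cE_N]\leq K(b^{1/3}+\sqrt b)$. Markov's inequality completes the proof. \qed

\end{document}
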